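# Learning Latent Dynamics from High-dimensional Observations: A Short Proof of the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Talebi and Li (2024) showed that a linear time-invariant (LTI) system with a small latent state and $n$ noisy outputs can be learned at rate $\tilde{\mathcal O}(\sqrt{n/T})$ by running PCA and then identifying the projected system. We give a short proof of their theorem, for the same algorithm and under the same assumptions. Splitting the observations along the row space of the signal writes their Gram matrix exactly as a low-rank matrix plus a Wishart matrix. One Gaussian concentration estimate and Weyl's inequality then give both the rank and the column space of the observer. The proof keeps the original error bound and removes a factor $r^3$ from the required length of the first trajectory, where $r$ is the latent dimension. We also give a short proof of the accompanying lower bound.

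## 1. Introduction

Many high-dimensional time series are driven by a few latent variables. A basic model for such data is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\eta_t, \tag{1}$$

with state $x_t\in\mathbb R^r$, input $u_t\in\mathbb R^m$, observation $y_t\in\mathbb R^n$ and $r,m\ll n$. The Col-SYSID algorithm of Zhang et al. (2024) estimates the column space of the observer $C$ from one trajectory. It then projects a second trajectory onto the estimate and passes it to a standard system identification (SYSID) routine. Their main theorem shows that $n$ enters the error only through a term of order $\sqrt{n/T}$.

Their proof expands the Gram matrix of the observations into signal, noise and cross terms. The cross terms grow with the largest singular value of the signal, while the desired bound involves only the smallest nonzero one. They handle this with self-normalized martingale bounds, determinant estimates and a relative eigenspace perturbation lemma. A further $r$-step recursion shows that the state is excited. This raises a question:

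*Do the cross terms have to be estimated at all?*

**Contributions.** They do not. Write the observation matrix as $Y=M+E$, signal plus noise, and let $P$ be the orthogonal projector onto the row space of $M$. Then

$$YY^\top=(M+EP)(M+EP)^\top+E(I-P)E^\top. \tag{2}$$

The first term absorbs the cross terms and has rank at most $\operatorname{rank}(C)$. The observation noise never enters the state, so $P$ is independent of $E$. The second term is therefore a Wishart matrix, however strongly the states are correlated.

We use (2) to prove the main theorem of Zhang et al. (2024), stated below as Theorem 3.3. The proof needs no martingale, no upper bound on the signal and no eigenspace perturbation theorem. It quotes only a scalar $\chi^2$ tail bound, the standard net of the sphere and Weyl's inequality. We also reprove their lower bound (Theorem 4.1).

*Notations:* We write $\|M\|$ for the operator norm, $\sigma_i(M)$ for the $i$-th largest singular value, $\sigma_{\min}(M)$ for the smallest nonzero one, and $M^\dagger$ for the pseudoinverse. The columns of $\Phi_C$ are an orthonormal basis of the column space $\operatorname{col}(C)$. The symbols $\lesssim,\gtrsim$ hide absolute constants. Outside the lower bound, $\delta\in(0,1/e)$.

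### 1.1 Other Related Works

We know of no proof of Theorem 3.3 besides the original one. The individual devices used here have precedents, and our contribution is to show that they suffice.

**Subspace Estimation.** Cai and Zhang (2018) obtain the optimal rate for the singular subspaces of a fixed low-rank matrix in i.i.d. noise, and our bound (7) has the same form. Their Theorem 3 is an expectation bound for known rank, derived from their own perturbation theory. Nadler (2009) treats the centered Wishart matrix as a perturbation of the signal and cross terms in the one-spike model. The closest precedent for (2) is the analysis of heteroskedastic PCA by Zhou and Chen (2023), which uses this splitting with the diagonal of the second term deleted. Our residual estimate is the elementary idea behind the $\sin\Theta$ theorem of Davis and Kahan (1970). Lemma A.7 of Zhang et al. (2024) also completes a square, but around a regularized matrix of full rank, and then appeals to Li (1998).

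**Excitation of Linear Systems.** To bound the state Gram matrix from below, we whiten the trajectory and concentrate a quadratic form on a net. This is the argument of Jedra and Proutiere (2020). We write it out for Gaussian driving noise with a possibly singular covariance.

**SYSID Lower Bounds.** Zhang et al. (2024) vary one column of $C$ over a packing, reveal the states and apply Birgé's inequality. We also vary one column and reveal the states, but finish with the classical Bayes risk calculation for a Gaussian prior.

## 2. Preliminaries and The Problem Setup

Consider system (1), denoted by $\mathcal M$, with $x_0=0$ and $1\le r<n$. The sequences

$$u_t\sim\mathcal N(0,\Sigma_u),\qquad w_t\sim\mathcal N(0,\Sigma_w),\qquad \eta_t\sim\mathcal N(0,\sigma_\eta^2I)$$

are i.i.d. and mutually independent, with $\Sigma_u\succ0$, $\Sigma_w\succeq0$ and $\sigma_\eta\ge0$. The system is *minimal*, meaning that $(A,B)$ is controllable and $(A,C)$ is observable. The rank $k=\operatorname{rank}(C)\in\{1,\dots,r\}$ is unknown.

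**High-dimensional System Identification Problem (HDSYSID):** We observe two independent trajectories $\mathcal D_j=\{y_{j,t}\}_{t=0}^{T_j}\cup\{u_{j,t}\}_{t=0}^{T_j-1}$, $j=1,2$. The goal is to find $(\hat A,\hat B,\hat C)$ such that

$$\operatorname{err}(S):=\max\big\{\|S^{-1}AS-\hat A\|,\ \|S^{-1}B-\hat B\|,\ \|CS-\hat C\|\big\}$$

is small for some invertible $S$.

We use the constants of Zhang et al. (2024):

$$\psi_C=\|C\|,\qquad \psi_\eta=\sigma_\eta^2,\qquad \psi_w=\|\Sigma_w+B\Sigma_uB^\top\|,$$

$$\phi_C=\sigma_{\min}(C),\qquad \phi_u=\sigma_{\min}(\Sigma_u),\qquad \phi_R=\sigma_{\min}\big([B\ \ AB\ \cdots\ A^{r-1}B]\big).$$

As there, a $\psi$ below $1$ or a $\phi$ above $1$ is replaced by $1$. We abbreviate $\gamma=\phi_u\phi_R^2$ and $\lambda=\gamma\phi_C^2$, so that $0<\lambda\le\gamma\le1$.

## 3. SYSID with Column Space Projection

The assumption, the oracle and the algorithm are those of Zhang et al. (2024).

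**Assumption 3.1.** For some dimension-independent $\psi_A\ge1$ and $\rho_A\in(0,1)$, we have $\|A^i\|\le\psi_A\rho_A^{i-1}$ for all $i\ge1$.

**Definition 3.2 (Sys-Oracle).** The oracle receives a length-$T$ trajectory of a minimal system with dimensions $(r,n',m)$ that satisfies Assumption 3.1 and has i.i.d. Gaussian inputs and noises. If $T\ge\kappa_1\operatorname{poly}(r,n',m)$, then with probability at least $1-\delta$ its estimate of that system has $\operatorname{err}(S)\le\kappa_2\sqrt{\operatorname{poly}(r,n',m)/T}$ for some invertible $S$. The constants $\kappa_1,\kappa_2$ depend on the system, the inputs and $\delta$.

### 3.1 The Algorithm

**Algorithm 1 (Col-SYSID).** Lines 1–2 form the subroutine Col-Approx.

1. Form $\Sigma_y=\sum_{t=0}^{T_1}y_{1,t}y_{1,t}^\top$. Let $\hat k$ be the largest $i<n$ with $\sigma_i(\Sigma_y)-\sigma_{i+1}(\Sigma_y)>T_1^{3/4}$.
2. Let the columns of $\hat\Phi$ be the top $\hat k$ orthonormal eigenvectors of $\Sigma_y$.
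3. Run Sys-Oracle on $\{\hat\Phi^\top y_{2,t}\}\cup\{u_{2,t}\}$ to get $(\hat A,\hat B,\tilde C)$.
4. Return $\hat A$, $\hat B$ and $\hat C=\hat\Phi\tilde C$.

Let $\widehat{\mathcal M}$ be the projected system, with matrices $(A,B,\hat\Phi^\top C)$ and noise covariances $\Sigma_w$ and $\sigma_\eta^2I_{\hat k}$. From now on $\kappa_1,\kappa_2$ are the oracle constants of $\widehat{\mathcal M}$, so they are functions of $\mathcal D_1$. As in the original proof, the oracle is called with failure probability $\delta/2$.

### 3.2 Sample Complexity of the Algorithm

**Theorem 3.3.** *Consider HDSYSID under Assumption 3.1, and set*

$$\Theta=\frac{\psi_\eta^2\psi_C^2\psi_w\psi_A^2}{(1-\rho_A^2)\lambda^2},\qquad \kappa_3=\Theta^2\log^2\frac1\delta,\qquad \kappa_4=\frac{\psi_\eta}{\lambda}\sqrt{\log\frac1\delta}.$$

*Suppose $T_1\gtrsim\kappa_3n^2$. With probability at least $1-\delta$, the system $\widehat{\mathcal M}$ is minimal and, whenever $T_2\ge\kappa_1\operatorname{poly}(r,m)$, the output of Algorithm 1 satisfies*

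$$\operatorname{err}(S)\lesssim\kappa_4\sqrt{\frac n{T_1}}\,\|\hat C\|+\kappa_2\sqrt{\frac{\operatorname{poly}(r,m)}{T_2}}$$

*for some invertible $S$.*

This contains Theorem 3.4 of Zhang et al. (2024) and its detailed form, their Theorem A.1. The conclusion is the same, including the value of $\kappa_4$. Their hypothesis on $T_1$ is stronger, since it includes

$$T_1\gtrsim\Theta^2\ell^2\log^4(r/\delta)\,n^2r^3,\qquad \ell=\log\Big(\frac{\psi_C^2\psi_w\psi_A^4}{1-\rho_A^2}\,r\log\frac r\delta\Big).$$

Here we take $\ell\gtrsim1$, as their proof does. This is automatic if $r\ge2$ or $\delta\le e^{-2}$.

### 3.3 Proof Ideas of Theorem 3.3

The theorem rests on the following guarantee for Col-Approx.

**Lemma 3.4.** *If $T_1\gtrsim\kappa_3n^2$, then with probability at least $1-\delta/2$ we have $\hat k=k$ and $\|(I-\hat\Phi\hat\Phi^\top)\Phi_C\|\lesssim\kappa_4\sqrt{n/T_1}$.*

One concentration estimate gives the three magnitudes that matter in (2). The nonzero singular values of $M$ are at least of order $\sqrt{T_1}$. The matrix $EP$ has norm of order $\sqrt n$. The Wishart term is within order $\sqrt{nT_1}$ of a multiple of the identity. Weyl's inequality then locates the last large gap at $k$, and multiplying (2) by the projector onto the trailing eigenvectors bounds the subspace error.

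Once this error is below $1$, the matrices $\hat\Phi^\top C$ and $C$ have the same kernel. The projected system is then observable without any further estimate, and the oracle applies. Appendix A gives the complete proof.

## 4. Lower Bounds

In this section the observation noise is Gaussian with any covariance $\Sigma_\eta\succ0$. The inputs have fixed centered laws and are independent of each other and of the noises. Put

$$\phi_\eta=\sigma_{\min}(\Sigma_\eta),\qquad \psi=\|\Sigma_w\|+\max_t\|\mathbb Eu_tu_t^\top\|.$$

**Theorem 4.1.** *Let $n>r$, $m\ge r$, $\epsilon>0$ and $0<\delta\le1/2$. Suppose*

$$T\psi\epsilon^2\le\frac{\phi_\eta}{128}\Big(n+\log\frac1{2\delta}\Big).$$

*For every estimator that sees one trajectory of length $T$ and knows all parameters except $A,B,C$, there is a minimal system with $\mathbb P\{\|\hat C\hat B-CB\|\ge\epsilon\}\ge\delta$.*

This contains Theorem 4.1 of Zhang et al. (2024), whose constant $(1-2\delta)\log(1.4)/50$ is smaller than $1/128$. The proof is in Appendix B.

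## 5. Conclusions and Future Directions

The dynamics enter the analysis of Col-Approx only through a lower bound on the state Gram matrix. The remaining argument applies to any latent process that is independent of the observation noise. Natural next cases are feedback inputs, which break this independence, and non-isotropic noise, for which the second term in (2) is no longer close to a multiple of the identity. We have not treated the meta-learning extension of Zhang et al. (2024).

## A. Upper Bounds for Col-SYSID — Proof of Theorem 3.3

We prove the theorem with numerical constants. Define

$$q=3n+\log\frac{12}\delta,\qquad H=\psi_w\Big(\sum_{i\ge0}\|A^i\|\Big)^2,$$

$$T_0=\max\Big\{\frac{200Hq}\gamma,\ (16\sigma_\eta^2)^4q^2,\ \Big(\frac{64}\lambda\Big)^4\Big\},\qquad \Delta=\Big(\frac{6\sigma_\eta}{\sqrt\lambda}+\frac{128\sigma_\eta^2}\lambda\Big)\sqrt{\frac q{T_1}}.$$

We have $q\le5n\log(1/\delta)$, and Assumption 3.1 gives $1\le H\le16\psi_w\psi_A^2/(1-\rho_A^2)^2$. Comparing term by term, $T_0\lesssim\kappa_3n^2$ and $\Delta\lesssim\kappa_4\sqrt{n/T_1}$. Hence Theorem A.1 and Lemma A.2 below imply Theorem 3.3 and Lemma 3.4.

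**Theorem A.1 (Theorem 3.3 Restated).** *Suppose $T_1\ge T_0$, and let $\varepsilon=\kappa_2\sqrt{\operatorname{poly}(r,m)/T_2}$. With probability at least $1-\delta$, the system $\widehat{\mathcal M}$ is minimal and, whenever $T_2\ge\kappa_1\operatorname{poly}(r,m)$, we have $\operatorname{err}(S)\le2\Delta\|\hat C\|+2\varepsilon$ for some invertible $S$.*

*Proof.* Let $Q=I-\hat\Phi\hat\Phi^\top$. By Lemma A.2, with probability at least $1-\delta/2$ the first trajectory gives $\hat k=k$ and $\|Q\Phi_C\|\le\Delta\le1/2$. Condition on such a trajectory.

**Step 1: The projected system is minimal.** If $\hat\Phi^\top Cz=0$, then $\|Cz\|=\|QCz\|\le\|Cz\|/2$, so $Cz=0$. Thus $\hat\Phi^\top C$ and $C$ have the same kernel, and $(A,\hat\Phi^\top C)$ is observable. The pair $(A,B)$ is unchanged.

**Step 2: Lifting the oracle's estimate.** This step follows Zhang et al. (2024). By independence, the projected second trajectory is a trajectory of $\widehat{\mathcal M}$, whose output dimension is $k\le r$. If $T_2\ge\kappa_1\operatorname{poly}(r,m)$, then with probability at least $1-\delta/2$ there is an invertible $S$ with

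$$\max\big\{\|S^{-1}AS-\hat A\|,\ \|S^{-1}B-\hat B\|,\ \|\hat\Phi^\top CS-\tilde C\|\big\}\le\varepsilon.$$

Since $CS-\hat C=QCS+\hat\Phi(\hat\Phi^\top CS-\tilde C)$, we get

$$\|CS-\hat C\|\le\Delta\|CS\|+\varepsilon\le\Delta\|\hat C\|+\tfrac12\|CS-\hat C\|+\varepsilon.$$

Rearranging proves the claim. ∎

### A.1 Upper Bounds for Col-Approx

**Lemma A.2 (Lemma 3.4 Restated).** *If $T_1\ge T_0$, then with probability at least $1-\delta/2$ we have $\hat k=k$ and $\|(I-\hat\Phi\hat\Phi^\top)\Phi_C\|\le\Delta\le1/2$.*

*Proof.* Write $T=T_1$, and note that $T\ge q\ge2r$. Let $X,E,Y$ have as columns the states, observation noises and observations of the first trajectory at times $0,\dots,T$. Then $Y=M+E$ with $M=CX$, and $\Sigma_y=YY^\top$. We apply Lemma A.3 three times, each with failure probability $\delta/6$.

**Step 1: Signal Lower Bound.** The vectors $\xi_t=Bu_t+w_t$ are i.i.d. Gaussian with covariance between $\phi_uBB^\top$ and $\psi_wI$, and $x_t=\sum_{i=0}^{t-1}A^i\xi_{t-1-i}$. Controllability gives $\mathbb Ex_tx_t^\top\succeq\gamma I$ for $t\ge r$. Therefore $\Gamma:=\mathbb EXX^\top\succeq(\gamma T/2)I$.

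For unit vectors $v\in\mathbb R^r$ and $z\in\mathbb R^{T+1}$,

$$v^\top Xz=\sum_{i\ge0}v^\top A^i\sum_{i<t\le T}z_t\,\xi_{t-1-i}.$$

Each inner sum has covariance at most $\psi_wI$, so the triangle inequality in $L^2$ gives $\operatorname{Var}(v^\top Xz)\le H$. Hence Lemma A.3 applies to $Z=\Gamma^{-1/2}X$ with $\mu=1$ and $h=2H/(\gamma T)$. Since $hq\le1/100$, it yields $\|ZZ^\top-I\|\le1/2$, and so $XX^\top\succeq(\gamma T/4)I$. On this event,

$$\operatorname{col}(M)=\operatorname{col}(C),\qquad \sigma_k(M)\ge s:=\tfrac12\sqrt{\lambda T}. \tag{3}$$

**Step 2: Noise Upper Bounds.** Condition on an $X$ satisfying (3). The projector $P=M^\dagger M$ is now fixed and has rank $k$, while $E$ still has i.i.d. $\mathcal N(0,\sigma_\eta^2)$ entries. For any fixed orthogonal projector $\Pi$, Lemma A.3 applies to $E\Pi$ with $h=\sigma_\eta^2$ and $\mu=\sigma_\eta^2\operatorname{rank}(\Pi)$.

Set $c=\sigma_\eta^2(T+1-k)$ and $W=E(I-P)E^\top-cI$. Taking $\Pi=P$ and $\Pi=I-P$, and using $1\le k\le q\le T$, we obtain

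$$\|EP\|\le a:=3\sigma_\eta\sqrt q,\qquad \|W\|\le b:=8\sigma_\eta^2\sqrt{qT}. \tag{4}$$

The rest of the proof is deterministic. From $q\le T$ and the last two terms in $T_0$,

$$a^2\le2b\le T^{3/4}\le s^2/16. \tag{5}$$

**Step 3: Rank and Column Space.** Let $F=YP=M+EP$. Its rank is at most $k$, and $\sigma_k(F)\ge s-a\ge s/2$. Since $Y(I-P)=E(I-P)$,

$$\Sigma_y-cI=FF^\top+W. \tag{6}$$

Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of this matrix. They have the same gaps as those of $\Sigma_y$. Weyl's inequality gives $|\nu_i-\sigma_i(FF^\top)|\le\|W\|$, so $\nu_k\ge s^2/4-b$ and $|\nu_i|\le b$ for $i>k$. By (5),

$$\nu_k-\nu_{k+1}\ge s^2/4-2b>T^{3/4},\qquad \nu_i-\nu_{i+1}\le2b\le T^{3/4}\quad(k<i<n).$$

Thus $\hat k=k$.

Now $Q=I-\hat\Phi\hat\Phi^\top$ is the spectral projector for $\nu_{k+1},\dots,\nu_n$. Hence $\|Q(\Sigma_y-cI)\|\le b$, and (6) gives $\|QFF^\top\|\le2b$. Since $F=FF^\top(F^\top)^\dagger$ and $\|F^\dagger\|\le2/s$, it follows that

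$$\|QF\|\le4b/s,\qquad \|QM\|\le\|EP\|+\|QF\|\le a+4b/s.$$

Finally, (3) gives $\Phi_C\Phi_C^\top=MM^\dagger$ and $\|M^\dagger\|\le1/s$. Therefore

$$\|Q\Phi_C\|=\|QMM^\dagger\|\le\frac as+\frac{4b}{s^2}=\Delta, \tag{7}$$

and (5) shows that $\Delta\le1/4+1/8<1/2$. ∎

#### A.1.1 Supporting Details

We use two standard facts.

- **(F1)** (Laurent and Massart, 2000, Lemma 1.) For i.i.d. standard normal $g_i$, weights $\alpha_i\ge0$ and $x>0$,
$$\mathbb P\Big\{\Big|\sum_i\alpha_i(g_i^2-1)\Big|>2\|\alpha\|_2\sqrt x+2\|\alpha\|_\infty x\Big\}\le2e^{-x}.$$
- **(F2)** (Vershynin, 2018, Sections 4.2 and 4.4.) The unit sphere of $\mathbb R^d$ has a $1/4$-net $\mathcal V$ with $|\mathcal V|\le9^d$, and $\|G\|\le2\max_{v\in\mathcal V}|v^\top Gv|$ for every symmetric $G$.

**Lemma A.3.** *Let $Z$ be a matrix with $d\le n$ rows and centered, jointly Gaussian entries. Suppose $\mathbb EZZ^\top=\mu I$ and $\operatorname{Var}(v^\top Zz)\le h$ for all unit vectors $v,z$. Then with probability at least $1-\delta/6$,*

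$$\|ZZ^\top-\mu I\|\le4\sqrt{h\mu q}+4hq.$$

*Proof.* Fix a unit vector $v$. The covariance of $Z^\top v$ has eigenvalues $\alpha_i\in[0,h]$ with sum $\mu$, so $\|\alpha\|_2^2\le h\mu$. The variable $v^\top(ZZ^\top-\mu I)v$ has the law of $\sum_i\alpha_i(g_i^2-1)$. By (F1), its absolute value exceeds $2\sqrt{h\mu q}+2hq$ with probability at most $2e^{-q}$. A union bound over the net in (F2) finishes the proof, since $2\cdot9^ne^{-q}\le\delta/6$. ∎

## B. Lower Bounds for HDSYSID — Proof of Theorem 4.1

Write $L=\log\frac1{2\delta}\ge0$ and $\tau=(n+L)/(128\epsilon^2)$. Let $e_i$ denote the standard basis vectors.

**Step 1: A random minimal system.** Take $A=0$, $B=[I_r\ \ 0]$ and $C=[\theta\ \ e_2\ \cdots\ e_r]$, where $\theta\sim\mathcal N(e_1,\tau^{-1}I_n)$ is independent of the inputs and noises. Then $B$ has full row rank and $C$ almost surely has full column rank, so the system is almost surely minimal. With $\hat\theta=\hat C\hat Be_1$, we have $\|\hat C\hat B-CB\|\ge\|\hat\theta-\theta\|$.

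**Step 2: The posterior.** The states do not depend on $\theta$, and

$$y_t-\sum_{j=2}^r(e_j^\top x_t)e_j=(e_1^\top x_t)\,\theta+\eta_t.$$

Given the inputs, states and observations, $\theta$ is therefore Gaussian with precision matrix

$$\tau I+J\Sigma_\eta^{-1}\preceq(\tau+J/\phi_\eta)I,\qquad J=\sum_{t=1}^T(e_1^\top x_t)^2.$$

Among balls of a given radius, a Gaussian measure gives the most mass to the one centered at its mean (Anderson, 1955). So the conditional probability that $\|\hat\theta-\theta\|\ge\epsilon$ is at least $p(R)$, where

$$p(x)=\mathbb P\{\chi_n^2\ge x\},\qquad R=\epsilon^2(\tau+J/\phi_\eta).$$

**Step 3: Averaging.** Since $\mathbb EJ\le T\psi$, we have $\mathbb ER\le(n+L)/64$. By Markov's inequality, $R\le R_0:=\max\{n,L\}/8$ with probability at least $3/4$. Recall that $n\ge2$.

- If $L\ge n$, then $p(R_0)\ge\mathbb P\{\chi_2^2\ge L/8\}=e^{-L/16}$.
- If $L<n$, then $1-p(R_0)\le e^{7n/16}\,\mathbb Ee^{-7\chi_n^2/2}=(e^{7/8}/8)^{n/2}<1/3$.

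In both cases $p(R_0)\ge\frac23e^{-L}$. The failure probability, averaged over $\theta$, is thus at least $\frac34\cdot\frac23e^{-L}=\delta$. Hence some minimal system has failure probability at least $\delta$. ∎
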